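# Hardness of action importance evaluation via random words: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saulières, Cooper and Dupin de Saint-Cyr explain a Reinforcement Learning agent by scoring how much each of its actions contributes to making a predicate true. They show that the exact score is #W[1]-hard to compute, for succinctly described environments and polynomial-time predicates, with the horizon as parameter. Their argument rests on the #W[1]-completeness of counting cliques. We give a proof that needs only the definition of #W[1]: the environment types a random word, and the predicate checks whether this word spells a solution. The reduction uses one query and one multiplication. Without any change, it also yields #W[P]-hardness.

**Keywords:** Explainable Reinforcement Learning · History Explanation · Parameterized Counting Complexity

## 1 Introduction

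An agent trained by Reinforcement Learning (RL) takes a sequence of decisions in an environment that responds at random. An observer who sees the outcome may want to know which decisions were responsible for it. eXplainable Reinforcement Learning (XRL) addresses such questions, and the cost of answering them determines which explanations can be offered in practice.

History-Explanation based on Predicates (HXP) was introduced by Saulières, Cooper and Dupin de Saint-Cyr [10]. It scores an action by comparing it with the other available actions, according to the probability that a given predicate holds after $k$ further steps. For succinctly described environments, polynomial-time predicates and parameter $k$, they prove that deciding whether this probability is positive is W[1]-hard and that computing it is #W[1]-hard. They conclude that the score is #W[1]-hard too, which motivates their approximate method.

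Their proofs are short, but they depend on two substantial theorems: the W[1]-completeness of finding a clique [4] and the #W[1]-completeness of counting cliques [5]. The work in those theorems lies in turning a logical condition on $k$-element sets into a condition on the edges of a graph. HXP has no need of this translation, since a predicate can test the original condition directly. It is enough for the environment to produce a random candidate in $k$ steps. If the candidate is a word rather than a set, each solution comes from exactly one scenario, and the probability can be read off. This generate-and-test idea comes from probabilistic planning [8,7]. Our contribution is to use it to prove all three hardness statements of [10] with one environment and no completeness theorem.

Section 2 contains the definitions and the proofs, which Section 3 compares with the original ones. Section 4 discusses earlier work, and Section 5 closes the paper.

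## 2 History-Explanation based on Predicates

We work with a Markov Decision Process (MDP) $\langle S,A,R,p\rangle$, in which action $a$ leads from state $s$ to state $s'$ with probability $p(s'|s,a)$. The reward $R$ plays no role. Given a policy $\pi:S\to A$, a *length-$k$ scenario* is a sequence $s_0,a_0,s_1,\dots,a_{k-1},s_k$ with $a_i=\pi(s_i)$ and $p(s_{i+1}|s_i,a_i)>0$ for all $i<k$. Its probability is the product of these $k$ transition probabilities.

**Definition 1 ([10]).** *For a predicate $d$ on states, the utility $u_d^k(s_0)$ is the total probability of the length-$k$ scenarios from $s_0$ whose final state satisfies $d$.*

This quantity is written $u_d(succ^k_\pi(s_0,p))$ in [10]. As in the reductions of that paper, the MDP is *succinct*: it is described by rules rather than by a table of all its states. The notation $d\in\mathrm P$ means that $d$ can be evaluated in polynomial time.

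We also need the problem by which the complexity classes are defined.

**Definition 2.** *Let $C$ be a Boolean circuit with $n\ge1$ inputs and let $k\in\mathbb N$. A solution of $(C,k)$ is a $k$-element subset of $\{1,\dots,n\}$ whose characteristic vector is accepted by $C$. We write $N$ for the number of solutions.*

A parameterized reduction runs in time $f(k)$ times a polynomial in the input size, and produces parameters bounded by $g(k)$, for computable $f$ and $g$. By definition, a problem is in W[1] if it has such a reduction to deciding whether $N>0$, for circuits of a restricted shape (bounded depth and weft 1) [3]. Likewise, a counting problem is in #W[1] if it has a parsimonious (count-preserving) parameterized reduction to computing $N$ for such circuits [5]; see also [1, Definition 3.4]. Allowing all circuits gives the classes W[P] and #W[P] [3,6]. We never use the shape of $C$.

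A probability is generally not an integer, so a reduction from a counting problem must be allowed to process the answers it receives. As in the proof in [10], hardness of computing a probability or a score therefore refers to parameterized Turing reductions. Ours make a single query.

### 2.1 The Typing Environment

**Definition 3.** *The typing environment of $(C,k)$ is as follows.*

- *The states are the words of length at most $k+1$ over the alphabet $\{1,\dots,n\}$, and $s_0$ is the empty word.*
- *The action* type *appends a uniformly random letter (it leaves words of length $k+1$ unchanged). The action* wait *does nothing. The policy $\pi$ always chooses* type.
- *A word satisfies $d$ if it lists the elements of a solution in strictly increasing order.*

These rules can be written down in time polynomial in $|C|+k$. Evaluating $d$ consists of checking the length and order of the word and evaluating $C$ once, so $d\in\mathrm P$. The horizon will always be $k$, so the parameter is preserved. The action *wait* and the words of length $k+1$ are needed only for the importance score.

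### 2.2 Hardness Results

The first two statements are Propositions 1 and 2 of [10].

**Proposition 1.** *For a succinct MDP, a policy, a state $s_0$ and a predicate $d\in\mathrm P$, deciding whether some length-$k$ scenario from $s_0$ ends in a state satisfying $d$ is W[1]-hard with parameter $k$.*

*Proof.* In the typing environment, the final states of the length-$k$ scenarios from $s_0$ are all the words of length $k$. One of them satisfies $d$ if and only if $N>0$. ∎

**Proposition 2.** *For a succinct MDP, a policy, a state $s_0$ and a predicate $d\in\mathrm P$, computing $u_d^k(s_0)$ is #W[1]-hard with parameter $k$.*

*Proof.* In the typing environment, each word of length $k$ ends exactly one length-$k$ scenario from $s_0$, and this scenario has probability $n^{-k}$. Each solution has exactly one increasing listing, so $N$ of these words satisfy $d$. Hence

$$u_d^k(s_0)=N/n^k, \tag{1}$$

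and multiplying by $n^k$ gives $N$. ∎

We now turn to the score itself. Let $A(s)$ be the set of actions available in $s$.

**Definition 4 ([10]).** *Let $q_d^k(s,a)=\sum_{s'}p(s'|s,a)\,u_d^k(s')$ be the probability that $d$ holds after doing $a$ in $s$ and then following $\pi$ for $k$ steps. The importance score of $a$ in $s$ at horizon $k$ is*

$$imp_d(s,a,\pi,p,k)=q_d^k(s,a)-\operatorname*{avg}_{a'\in A(s)\setminus\{a\}}q_d^k(s,a').$$

**Proposition 3.** *For a succinct MDP, a policy and a predicate $d\in\mathrm P$, computing the importance score at horizon $k$ is #W[1]-hard with parameter $k$, even for the action chosen by the policy.*

*Proof.* In the typing environment, *wait* stays in $s_0$, so $q_d^k(s_0,\mathit{wait})=N/n^k$ by (1). Doing *type* and then $k$ further steps produces a word of length $k+1$, which cannot satisfy $d$, so $q_d^k(s_0,\mathit{type})=0$. Hence

$$imp_d(s_0,\mathit{type},\pi,p,k)=-N/n^k, \tag{2}$$

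and multiplying by $-n^k$ gives $N$. ∎

### 2.3 Scope of the Reduction

The proofs are now complete. The following remarks record what else they give.

**Larger classes.** Since $C$ is arbitrary, Proposition 1 holds with W[P] in place of W[1], and Propositions 2 and 3 hold with #W[P] in place of #W[1].

**Few transitions.** Each state-action pair has at most $n$ successors, and they can be listed with their probabilities in polynomial time. As in [10], the difficulty therefore comes from the horizon and not from any single step.

**A fixed predicate.** We can store $(C,k)$ in the state, as a component that never changes. One transition rule, one policy and one predicate $d\in\mathrm P$ then serve for all instances. Only the initial state and the horizon vary.

**Histories that achieve the predicate.** HXP is typically applied to a history whose last state satisfies the predicate. The score remains hard in this situation. For $k\ge2$, the history in which the letter 1 is typed $k$ times follows $\pi$ and ends in a state satisfying $\neg d$. Negating $d$ replaces each $q$ by $1-q$, so by (2) the first action of this history has importance $N/n^k$ for $\neg d$. For $k\le1$, the number $N$ can be computed directly.

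**Other definitions of #W[1].** We used $C$ only as a polynomial-time test on $k$-element subsets of a set of polynomial size. The proofs therefore apply unchanged if #W[1] is defined by counting $k$-element relations that satisfy a fixed first-order formula [6], or by counting $k$-cliques. In particular, the clique predicate of [10] corresponds to one choice of test.

## 3 Comparison of the Proofs

In the proof of Proposition 2 in [10], the agent colours its current vertex in an $n$-vertex graph and then jumps to a random uncoloured vertex. Starting from $v$, the set coloured after $k$ steps is uniformly distributed among the $k$-element sets containing $v$. Let $P_v$ be the probability that this set is a clique. Each clique is counted once from each of its vertices, so the number of $k$-cliques is

$$\frac1k\binom{n-1}{k-1}\sum_v P_v. \tag{3}$$

The theorem of Flum and Grohe [5] then connects this number to #W[1]. Table 1 shows what becomes of each ingredient.

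**Table 1.** Ingredients of the two proofs.

| | Proof in [10] | This proof |
|---|---|---|
| Imported theorems | Completeness of finding and of counting cliques | None |
| Environments | Two different random walks | One |
| State | A position and a colouring | A word |
| Random choice (Prop. 2) | Depends on the vertices already visited | The same at every step |
| Scenarios per solution (Prop. 2) | $k!$, spread over $k$ initial states | One |
| Queries (Prop. 2) | $n$ | One |
| Recovery of the count | Formula (3) | Multiplication by $n^k$ |
| Importance score | Stated as a consequence | Equation (2) |

The first row is the main saving. It is no saving for a reader who takes clique counting as the definition of #W[1], but the other rows still apply.

As an illustration, take $k=3$ and the graph on $\{1,2,3,4\}$ with every edge except $\{1,4\}$. The original reduction obtains the four probabilities $\frac13,\frac23,\frac23,\frac13$ and combines them by (3) to find two triangles. In the typing environment, $C$ is the four-input circuit $\neg x_1\vee\neg x_4$. Of the 64 words of length 3, only $123$ and $234$ satisfy $d$, so the utility is $2/64$.

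## 4 Related Work

The W[1]- and #W[1]-hardness statements proved here are due to Saulières et al. [10], whose reductions also let the environment choose a candidate for the predicate to check. The same authors had earlier shown that finding best-case, worst-case and most probable scenarios is W[1]-hard [9]. Their later paper on Backward-HXP [11] invokes the hardness of the score without giving a new proof of it. It also observes that the score is computable in polynomial time when the horizon is constant and the number of successors is polynomial.

Littman, Goldsmith and Mundhenk [8, Theorem 3] prove that plan evaluation in propositional domains is PP-hard, using a single action that draws a random truth assignment and evaluates a formula on it. Our reduction follows the same principle. However, their action has exponentially many outcomes, so it does not cover environments whose transitions can be listed efficiently, as those of [10] can. Splitting that action into one coin toss per variable would make the horizon grow with the formula.

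Liberatore [7, Section 4] studies the size of optimal policies using an MDP whose states are sequences, initially empty, with an action that appends a uniformly random literal. The typing environment is a stripped-down form of this device. Finally, describing a witness by $k$ indices from a range of polynomial size is standard in parameterized complexity, where it underlies the machine characterization of W[P] [2,6]. We claim none of these devices as new.

## 5 Conclusion

For succinct MDPs and polynomial-time predicates, with the horizon as parameter, the hardness of exact HXP follows directly from the definition of #W[1]. A random word of length $k$ spells a solution with probability $N/n^k$, and an action that waits one step turns this probability into an importance score. No completeness theorem is required, and the same argument gives #W[P]-hardness.

Like the results of [10], these are worst-case statements. They leave room for efficient algorithms on structured environments or restricted predicates, and for estimating scores up to an additive error.

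## References

1. Bläser, M., Engels, C.: Parameterized Valiant's classes. arXiv:1907.12287 (2019)
2. Chen, Y., Flum, J., Grohe, M.: Machine-based methods in parameterized complexity theory. Theor. Comput. Sci. **339**(2–3), 167–199 (2005)
3. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness I: basic results. SIAM J. Comput. **24**(4), 873–921 (1995)
4. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor. Comput. Sci. **141**(1&2), 109–131 (1995)
5. Flum, J., Grohe, M.: The parameterized complexity of counting problems. SIAM J. Comput. **33**(4), 892–922 (2004)
6. Flum, J., Grohe, M.: Parameterized Complexity Theory. Springer (2006)
7. Liberatore, P.: On polynomial sized MDP succinct policies. J. Artif. Intell. Res. **21**, 551–577 (2004), arXiv:1106.4866
8. Littman, M.L., Goldsmith, J., Mundhenk, M.: The computational complexity of probabilistic planning. J. Artif. Intell. Res. **9**, 1–36 (1998), arXiv:cs/9808101
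9. Saulières, L., Cooper, M.C., Bannay, F.: Reinforcement learning explained via reinforcement learning: towards explainable policies through predictive explanation. In: ICAART 2023, Volume 2, pp. 35–44. SCITEPRESS (2023)
10. Saulières, L., Cooper, M.C., Dupin de Saint-Cyr, F.: Predicate-based explanation of a Reinforcement Learning agent via action importance evaluation. In: AIMLAI workshop at ECML PKDD (2023)
11. Saulières, L., Cooper, M.C., Dupin de Saint-Cyr, F.: Backward explanations via redefinition of predicates. arXiv:2408.02606 (2024)
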